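# Maximum-Error Codes for MIMO Slow Fading Channels with Receiver State Information and Arbitrary State Distribution: The Optimal Size up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiple-input multiple-output (MIMO) slow fading channels with Gaussian noise, a power constraint, an arbitrary state distribution and channel state information at the receiver (CSIR). A code must have maximum error probability at most $\theta$ outside a set of states of probability at most $\eta$. Ezzine, Wiese, Deppe and Boche bounded the exponential growth rate of the largest such code as $\theta\to0$. For every fixed $\eta\in[0,1)$ and $\theta\in(0,1)$, we determine its size up to a constant factor. If the outage capacity is positive, the logarithm of the size at block-length $n$ equals the $\eta$-quantile of the state-wise normal approximation, maximized over the input covariance, plus $\frac12\ln n+O(1)$. If the outage capacity is zero, the size is $\lfloor 1/(1-\theta)\rfloor$. For positive outage capacity, we also show that removing CSIR costs $O(\ln n)$ nats, and that the strong converse holds for average error probability $\theta<1/N_T^2$, where $N_T$ is the number of transmit antennas. For every $\theta>1/N_T^2$ it fails for some state distribution.

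**Index Terms.** Outage transmission capacity, MIMO slow fading, finite block-length, strong converse, compound channels.

## I. Introduction

Two terminals that observe correlated sources can generate common randomness (CR), a resource for identification and for other randomized protocols. Ahlswede and Csiszár [3] showed how the attainable amount depends on the number of messages that one terminal can convey to the other. On a slow fading link this number is delicate, because the channel matrix is drawn once and then stays fixed for the whole codeword. One therefore gives up on a set of states of probability $\eta$ and asks for reliability on the rest. Telatar [4] studied the resulting outage capacity for MIMO Rayleigh fading.

Ezzine, Wiese, Deppe and Boche [1] treated arbitrary state distributions. Their main theorem places the $\eta$-outage transmission capacity between two quantities $l(\eta)$ and $u(\eta)$, which agree for all but countably many $\eta$. Their earlier preprint [2] states that the capacity always equals $u(\eta)$. In the argument given there, a truncation radius and a non-singular covariance matrix are each chosen in terms of the other, and for general MIMO channels [1] asserts only the two bounds. Both papers concern the first-order rate and prove a weak converse.

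Finer results are known for a fixed channel. The second-order term for the Gaussian channel is due to Hayashi [5] and to Polyanskiy, Poor and Verdú [6]. Under the average error criterion, the third-order term $\frac12\ln n$ was established in [6], [7], and for parallel Gaussian channels in [7], [8]. Polyanskiy [9] studied the dispersion of compound discrete memoryless channels.

The closest work on fading channels is that of Yang, Durisi, Koch and Polyanskiy [10]. They average the error probability over the state and assume a regular fading density. They obtain the logarithm of the optimal code size up to $O(\ln n)$ and find no term of order $\sqrt n$. The criterion of [1] instead constrains the error probability in each non-outage state. An outage event of this kind, defined through the normal approximation, serves as a performance measure in [11]. We know of no second- or third-order coding theorem for MIMO fading channels under this criterion.

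Our first contribution is such a theorem. For every state distribution, every $\eta$ and every fixed maximum error probability $\theta\in(0,1)$, we determine the optimal code size with CSIR up to a constant factor. No density, moment or uniqueness assumption is made. In particular, we obtain a strong converse, and we confirm the formula of [2] at the exceptional points of [1]. When the outage capacity is positive and $\theta\ne\frac12$, a term of order $\sqrt n$ is always present. We evaluate it when one terminal has a single antenna, and for a class of densities that includes Rayleigh and Rician fading.

Our second contribution concerns the role of CSIR and of the error criterion, for positive outage capacity. Dropping CSIR costs only $O(\ln n)$ nats. For compound channels, the strong converse is known to fail in general under the average error criterion [12]. We show that in the present model it holds for all state distributions when $\theta<1/N_T^2$, and that this threshold cannot be raised.

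*Paper Outline:* Section II contains the model, the main results and an auxiliary coding theorem. Section III derives the optimal code size from that theorem, and Section IV evaluates it. Sections V and VI treat the absence of CSIR and the average error criterion. The auxiliary theorem is proved in Section VII. Section VIII lists the questions that remain.

*Notation:* Information is measured in nats. For matrices, $\langle\mathbf a,\mathbf b\rangle=\operatorname{tr}(\mathbf a^H\mathbf b)$, and $\|\cdot\|$ is the Frobenius norm. $\Phi$ is the standard normal distribution function. The letter $c$ denotes positive constants that may change from line to line. They, and the thresholds implied by "for large $n$", depend only on the parameters allowed in the statement being proved.

## II. System Model, Definitions and Results

### A. System Model

The channel $W_{\mathbf G}$ has $N_T$ transmit and $N_R$ receive antennas. It maps an input $\mathbf t\in\mathbb C^{N_T\times n}$ to
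$$\mathbf z=\mathbf G\mathbf t+\boldsymbol\xi .$$
The state $\mathbf G\in\mathbb C^{N_R\times N_T}$ is any random matrix. The noise $\boldsymbol\xi$ is independent of $\mathbf G$ and has i.i.d. $\mathcal N_{\mathbb C}(0,1)$ entries; we write $\mu$ for its law. A noise variance $\sigma^2$ is covered by replacing $\mathbf G$ with $\mathbf G/\sigma$. We fix a power $P>0$ and put $N=\min(N_T,N_R)$. The set of positive semi-definite $N_T\times N_T$ matrices of trace at most $P$ is denoted by $\mathcal Q_P$.

**Definition 1.** A code $\Gamma$ of block-length $n$ and size $M$ consists of codewords $\mathbf t_1,\dots,\mathbf t_M$ with $\|\mathbf t_m\|^2\le nP$ and, for every state $\mathbf g$, disjoint decoding regions $\mathcal D_m^{(\mathbf g)}$, jointly measurable in state and output. Its maximum error probability in state $\mathbf g$ and its covariance are
$$e(\Gamma,\mathbf g)=\max_m\mathbb P\big[\mathbf g\mathbf t_m+\boldsymbol\xi\notin\mathcal D_m^{(\mathbf g)}\big],\qquad \mathbf Q_\Gamma=\frac1{nM}\sum_m\mathbf t_m\mathbf t_m^H\in\mathcal Q_P .$$

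**Definition 2.** For $\eta\in[0,1)$ and $\theta\in(0,1)$, let $M^*(n,\eta,\theta)$ be the largest size of a code of block-length $n$ with
$$\mathbb P[e(\Gamma,\mathbf G)\le\theta]\ge1-\eta. \tag{1}$$
We write $M^*_{\rm no}$ if the decoding regions may not depend on $\mathbf g$. We write $M^*_{\rm av}$ if the maximum over $m$ in $e(\Gamma,\mathbf g)$ is replaced by the average.

In this notation, the outage transmission capacity of [1] is
$$C_\eta(P,W_{\mathbf G})=\inf_{\theta}\ \liminf_{n\to\infty}\tfrac1n\ln M^*(n,\eta,\theta).$$

Let $\zeta=\Phi^{-1}(\theta)$. For $\mathbf h\in\mathbb C^{N_R\times N_T}$ with squared singular values $\lambda_1,\dots,\lambda_N$, define
$$f(\mathbf h)=\sum_j\ln(1+\lambda_j),\qquad V(\mathbf h)=\sum_j\Big(1-\frac1{(1+\lambda_j)^2}\Big),\qquad b(\mathbf h)=\sum_j\frac{\lambda_j}{1+\lambda_j},$$
$$F_n(\mathbf h)=nf(\mathbf h)+\zeta\sqrt{nV(\mathbf h)} .$$
We write $f(\mathbf g,\mathbf Q)=f(\mathbf g\mathbf Q^{1/2})=\ln\det(\mathbf I+\mathbf g\mathbf Q\mathbf g^H)$, and likewise $V(\mathbf g,\mathbf Q)$ and $F_n(\mathbf g,\mathbf Q)$.

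Put $V_-(R)=1-e^{-2R}$ and $V_+(R)=N(1-e^{-2R/N})$. We will use the elementary bounds
$$\ln(1+\|\mathbf h\|^2)\le f,\qquad 1-e^{-f}\le b\le\|\mathbf h\|^2,\qquad V_-(f)\le V\le V_+(f)\le N. \tag{2}$$
The lower bounds on $b$ and $V$ follow from $\sum_j(1-x_j)\ge1-\prod_jx_j$ for $x_j\in[0,1]$. The bound $V\le V_+(f)$ is the inequality of arithmetic and geometric means.

For a random variable $Y$ that is bounded below, let $q_\eta[Y]=\max\{r:\mathbb P[Y<r]\le\eta\}$. The upper bound of [1] and its refinement are
$$u(\eta)=\sup\Big\{R:\inf_{\mathbf Q\in\mathcal Q_P}\mathbb P[f(\mathbf G,\mathbf Q)<R]\le\eta\Big\},$$
$$A_n=\max_{\mathbf Q\in\mathcal Q_P}\ q_\eta\Big[nf(\mathbf G,\mathbf Q)+\Phi^{-1}(\theta)\sqrt{nV(\mathbf G,\mathbf Q)}\Big].$$
The maximum exists by Lemma 1 below. We often write $u$ for $u(\eta)$.

### B. Main Results

**Theorem 1.** *Let $\mathbf G$ have any distribution, and let $\eta\in[0,1)$ and $\theta\in(0,1)$. If $u(\eta)>0$, then*
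$$\Big|\ln M^*(n,\eta,\theta)-A_n-\tfrac12\ln n\Big|\le c\qquad\text{for all }n\ge n_0, \tag{3}$$
*where $c$ and $n_0$ depend only on $N_T$, $N_R$, $\theta$ and the number $u(\eta)$. If $u(\eta)=0$, then $M^*(n,\eta,\theta)=\lfloor1/(1-\theta)\rfloor$ for all $n$. In both cases,*
$$\lim_{n\to\infty}\tfrac1n\ln M^*(n,\eta,\theta)=C_\eta(P,W_{\mathbf G})=u(\eta). \tag{4}$$

Section III contains the proof.

**Remark 1.** The lower bound on the outage CR capacity in [1, Theorem 3] uses no property of $l(\eta)$ other than its achievability. By (4), the upper bound in that theorem is therefore attained for every $\eta$, which is the formula stated in [2].

**Theorem 2.** *Let $\theta\in(0,1)$.*

*(a) For any state distribution and any $\eta$ with $u=u(\eta)>0$, there are numbers $v_n\in[V_-(u),V_+(u)]$ such that*
$$\ln M^*(n,\eta,\theta)=nu+\Phi^{-1}(\theta)\sqrt{nv_n}+\tfrac12\ln n+O(1).$$
*If $N_T=1$ or $N_R=1$, then $v_n=1-e^{-2u}$.*

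*(b) Let $0<\eta<1$. Suppose that $\mathbf G$ has a continuous positive density $p$ for which $\|\mathbf g\|^{2N_TN_R}p(\mathbf g)$ is bounded. Then $u>0$ and*
$$\ln M^*(n,\eta,\theta)=nu+\sqrt n\,\max_{\mathbf Q\in\mathcal Q^\star}\big\{\Phi^{-1}(\theta)\,\nu(\mathbf Q)\big\}+o(\sqrt n),$$
*where $\mathcal Q^\star=\{\mathbf Q\in\mathcal Q_P:\mathbb P[f(\mathbf G,\mathbf Q)<u]\le\eta\}$ and*
$$\nu(\mathbf Q)=\lim_{\epsilon\downarrow0}\mathbb E\Big[\sqrt{V(\mathbf G,\mathbf Q)}\ \Big|\ |f(\mathbf G,\mathbf Q)-u|<\epsilon\Big].$$

Part (b) covers Rayleigh and Rician fading with any non-singular correlation. The proof is in Section IV.

**Theorem 3.** *For any state distribution, any $\theta\in(0,1)$ and any $\eta$ with $u(\eta)>0$,*
$$\ln M^*_{\rm no}(n,\eta,\theta)=A_n+O(\ln n).$$

**Theorem 4.** *(a) If $0<\theta<1/N_T^2$, then for any state distribution and any $\eta$ with $u(\eta)>0$,*
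$$\ln M^*_{\rm av}(n,\eta,\theta)=nu(\eta)+O(\sqrt n).$$
*(b) If $1/N_T^2<\theta<1$, then for every $N_R$, $P$ and $\eta$ there is a finitely supported state distribution with*
$$\liminf_{n\to\infty}\tfrac1n\ln M^*_{\rm av}(n,\eta,\theta)>u(\eta)>0.$$

These two theorems are proved in Sections V and VI.

### C. Auxiliary Result

All four theorems rest on a statement that involves no state distribution. Let
$$\mathcal S_n=\{\mathbf x\in\mathbb C^{N_T\times n}:\mathbf x\mathbf x^H=n\mathbf I\}.$$

**Theorem 5.** *Let $\theta\in(0,1)$ and $0<R_0\le R_1$. There are $c$ and $n_0$, depending only on $N_T,N_R,\theta,R_0,R_1$, such that the following holds for $n\ge n_0$.*

*(a) For every $\gamma\in[nR_0,nR_1]$ there are $\mathbf x_1,\dots,\mathbf x_M\in\mathcal S_n$ with $\ln M\ge\gamma+\frac12\ln n-c$ and the following property. For every $\mathbf h$ with $F_n(\mathbf h)\ge\gamma$ and every $m$, minimum distance decoding of $\mathbf h\mathbf x_m+\boldsymbol\xi$ fails with probability at most $\theta-n^{-1/2}$.*

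*(b) For every code $\Gamma$ of block-length $n$ and size $M\ge e^{nR_0}$, and every $\mathbf g$ with $e(\Gamma,\mathbf g)\le\theta$,*
$$\ln M\le F_n(\mathbf g,\mathbf Q_\Gamma)+\tfrac12\ln n+c.$$

The proof is in Section VII. Two standard reductions would each lose a power of $n$ in the code size: Markov's inequality over a net of states in (a), and passing to codewords of nearly equal empirical covariance in (b). The proof avoids both losses.

**Remark 2.** Let $\mathcal G$ be any non-empty set of states, bounded or not, with $\max_{\mathbf Q}\inf_{\mathbf g\in\mathcal G}f(\mathbf g,\mathbf Q)>0$. The arguments of Sections III-A and III-B apply with $\inf_{\mathbf g\in\mathcal G}$ in place of $q_\eta$. They show that the largest code for this compound channel, with CSIR and maximum error $\theta$, has logarithmic size
$$\max_{\mathbf Q\in\mathcal Q_P}\inf_{\mathbf g\in\mathcal G}F_n(\mathbf g,\mathbf Q)+\tfrac12\ln n+O(1).$$
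This refines [1, Theorem 4], whose proof follows Root and Varaiya [13].

## III. Proof of Theorem 1

We take Theorem 5 for granted until Section VII. We start with a compactness fact; compare [2, Lemma 1].

**Lemma 1.** *Let $\psi(\mathbf g,\mathbf Q)$ be continuous and bounded below. Then*
$$r^*=\sup\Big\{r:\inf_{\mathbf Q\in\mathcal Q_P}\mathbb P[\psi(\mathbf G,\mathbf Q)<r]\le\eta\Big\}$$
*is finite and equals $\max_{\mathbf Q\in\mathcal Q_P}q_\eta[\psi(\mathbf G,\mathbf Q)]$.*

*Proof.* The number $r^*$ is finite because $\psi$ is bounded below, $\max_{\mathbf Q}\psi(\mathbf G,\mathbf Q)$ is a finite random variable, and $\eta<1$. Clearly $q_\eta[\psi(\mathbf G,\mathbf Q)]\le r^*$ for every $\mathbf Q$.

Choose $r_i\to r^*$ and $\mathbf Q_i$ with $\mathbb P[\psi(\mathbf G,\mathbf Q_i)<r_i]\le\eta+1/i$. By compactness we may assume $\mathbf Q_i\to\mathbf Q$. If $\psi(\mathbf g,\mathbf Q)<r^*$, then $\psi(\mathbf g,\mathbf Q_i)<r_i$ for all large $i$. Fatou's lemma gives $\mathbb P[\psi(\mathbf G,\mathbf Q)<r^*]\le\eta$. ∎

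Thus $A_n$ is well defined and $u=\max_{\mathbf Q}q_\eta[f(\mathbf G,\mathbf Q)]$. Since $V\le N$,
$$|A_n-nu|\le|\zeta|\sqrt{nN}. \tag{5}$$
If $u>0$, we set $R_0=u/2$ and $R_1=2u$, so that $A_n\in[nR_0,nR_1]$ for large $n$.

### A. Proof of the Lower Bound

Let $\mathbf Q$ attain $A_n$; it may be singular and may depend on $n$. Apply Theorem 5(a) with $\gamma=A_n$ and put $\mathbf t_m=\mathbf Q^{1/2}\mathbf x_m$. Then $\|\mathbf t_m\|^2=n\operatorname{tr}\mathbf Q\le nP$. With minimum distance decoding, $e(\Gamma,\mathbf g)\le\theta$ whenever $F_n(\mathbf g,\mathbf Q)\ge A_n$. These states have probability at least $1-\eta$. Hence $\ln M^*\ge A_n+\frac12\ln n-c$.

### B. Proof of the Upper Bound

Let $\Gamma$ have size $M$ and satisfy (1). If $\ln M<nR_0$, then $\ln M\le A_n$. Otherwise, Theorem 5(b) gives
$$\mathbb P\big[F_n(\mathbf G,\mathbf Q_\Gamma)\ge\ln M-\tfrac12\ln n-c\big]\ge1-\eta .$$
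Since $\mathbf Q_\Gamma\in\mathcal Q_P$, we get $\ln M-\frac12\ln n-c\le A_n$. This proves (3), and (4) follows from (5).

### C. The Case $u(\eta)=0$

By Pinsker's inequality, for all $\mathbf y,\mathbf y'$ and every measurable set $\mathcal D$,
$$\big|\mathbb P[\mathbf y+\boldsymbol\xi\in\mathcal D]-\mathbb P[\mathbf y'+\boldsymbol\xi\in\mathcal D]\big|\le\|\mathbf y-\mathbf y'\|. \tag{6}$$
Let $\Gamma$ satisfy (1), and let $\epsilon>0$. Since $u=0$, we have $\mathbb P[f(\mathbf G,\mathbf Q_\Gamma)<\epsilon]>\eta$. So some $\mathbf g$ satisfies both $f(\mathbf g,\mathbf Q_\Gamma)<\epsilon$ and $e(\Gamma,\mathbf g)\le\theta$. By (2), $\sum_m\|\mathbf g\mathbf t_m\|^2\le nM(e^\epsilon-1)$. By (6),
$$1\ge\sum_m\mu(\mathcal D_m^{(\mathbf g)})\ge M(1-\theta)-\sum_m\|\mathbf g\mathbf t_m\| .$$
Letting $\epsilon\to0$ gives $M\le1/(1-\theta)$.

Conversely, any such $M$ is attained by zero codewords and a partition of the output space into $M$ sets of equal $\mu$-measure. This completes the proof of Theorem 1. ∎

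## IV. Proof of Theorem 2

By Theorem 1, it suffices to evaluate $A_n$.

### A. Arbitrary State Distributions

Let $\psi_\pm(R)=nR+\zeta\sqrt{nV_\pm(R)}$. For large $n$, the function $\psi_\pm$ increases strictly and continuously to infinity on $[u/2,\infty)$, and it is smaller than $\psi_\pm(u)$ on $[0,u/2]$. Hence, for $R\ge u$, we have $\psi_\pm(f)\ge\psi_\pm(R)$ if and only if $f\ge R$. It follows that
$$\max_{\mathbf Q}q_\eta\big[\psi_\pm(f(\mathbf G,\mathbf Q))\big]=\psi_\pm(u).$$
By (2), $F_n$ lies between $\psi_-(f)$ and $\psi_+(f)$, in an order fixed by the sign of $\zeta$. So $A_n$ lies between $\psi_-(u)$ and $\psi_+(u)$. For $N=1$ we have $V_-=V_+$. This proves (a).

### B. States with a Density

For $\mathbf Q\ne0$ we have $f(\mathbf G,\mathbf Q)>0$ almost surely. Since $\eta>0$, this gives $u>0$. Define
$$\Psi(R,\tau,\mathbf Q)=\mathbb P\Big[f(\mathbf G,\mathbf Q)+\tau\sqrt{V(\mathbf G,\mathbf Q)}<R\Big],\qquad \kappa=1-e^{-u/4}.$$

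**Lemma 2.** *On the set where $R>u/2$, $|\tau|<\kappa/\sqrt N$ and $\mathbf Q\neq0$, the functions $\Psi$, $\partial_R\Psi$ and $\partial_\tau\Psi$ are jointly continuous, and $\partial_R\Psi>0$. At $(u,0,\mathbf Q)$ we have $\partial_\tau\Psi=-\nu(\mathbf Q)\,\partial_R\Psi$.*

*Proof.* Write $\mathbf G=e^s\boldsymbol\omega$ with $\|\boldsymbol\omega\|=1$. The density of $(s,\boldsymbol\omega)$ is $\tilde p(s,\boldsymbol\omega)=e^{2N_TN_Rs}p(e^s\boldsymbol\omega)$, which is bounded, continuous and positive.

For almost every $\boldsymbol\omega$ we have $\boldsymbol\omega\mathbf Q^{1/2}\ne0$. Along such a ray, $f$ increases from $0$ to $\infty$, and
$$\partial_sf=2b\ge2(1-e^{-f}),\qquad 0\le\partial_sV=\sum_j\frac{4\lambda_j}{(1+\lambda_j)^3}\le2V .$$
In particular $|\partial_s\sqrt V|\le\sqrt N$. So $f+\tau\sqrt V$ is below $u/2$ where $f\le u/4$, and its $s$-derivative is at least $\kappa$ where $f\ge u/4$.

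Therefore $\{s:f+\tau\sqrt V<R\}$ is a half-line $(-\infty,s^*)$. The implicit function theorem and dominated convergence give
$$\partial_R\Psi=\int\frac{\tilde p}{\partial_s(f+\tau\sqrt V)}\bigg|_{s=s^*}d\boldsymbol\omega,\qquad \partial_\tau\Psi=-\int\frac{\sqrt V\,\tilde p}{\partial_s(f+\tau\sqrt V)}\bigg|_{s=s^*}d\boldsymbol\omega .$$
The integrands are positive and uniformly bounded. At any given $(R,\tau,\mathbf Q)$, they and $s^*$ are continuous for almost every $\boldsymbol\omega$. This proves continuity and positivity.

For $\tau=0$, the first integrand is the joint density of $(f,\boldsymbol\omega)$ at $f=R$. This identifies $-\partial_\tau\Psi/\partial_R\Psi$ at $R=u$ with $\nu(\mathbf Q)$. ∎

By Lemma 1 and Fatou's lemma, $\mathcal Q^\star$ is non-empty and compact. It does not contain $0$, so $\nu$ is continuous on it. Moreover $\Psi(u,0,\mathbf Q)\ge\eta$ for all non-zero $\mathbf Q\in\mathcal Q_P$, since otherwise continuity in $R$ would contradict the definition of $u$.

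Put $\tau_n=\zeta/\sqrt n$ and $r_n=A_n/n=u+O(n^{-1/2})$, and let $\mathbf Q_n$ attain $A_n$. Pass to a subsequence along which $\sqrt n(r_n-u)$ tends to its upper limit and $\mathbf Q_n\to\mathbf Q$. Fatou's lemma gives $\mathbf Q\in\mathcal Q^\star$. By Lemma 2 and the mean value theorem,
$$0\ge\Psi(r_n,\tau_n,\mathbf Q_n)-\Psi(u,0,\mathbf Q_n)=\partial_R\Psi(u,0,\mathbf Q)\,\big(r_n-u-\tau_n\nu(\mathbf Q)\big)+o(n^{-1/2}).$$
Hence $\limsup\sqrt n(r_n-u)\le\max_{\mathcal Q^\star}\zeta\nu$.

Conversely, let $\mathbf Q\in\mathcal Q^\star$ and $\epsilon>0$. The same expansion shows that
$$\Psi\big(u+(\zeta\nu(\mathbf Q)-\epsilon)/\sqrt n,\ \tau_n,\ \mathbf Q\big)<\eta$$
for large $n$. Hence $\liminf\sqrt n(r_n-u)\ge\zeta\nu(\mathbf Q)-\epsilon$. This proves (b). ∎

## V. Proof of Theorem 3

The upper bound follows from $M^*_{\rm no}\le M^*$. For the lower bound, let $n'=n+N_T+1$. We have $|F_{n'}/n'-F_n/n|\le cn^{-3/2}$ uniformly, so $|A_{n'}-A_n|\le c$. It therefore suffices to build a code of length $n'$ and logarithmic size at least $A_n-c\ln n$.

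Take $\mathbf Q$ and $\mathbf x_1,\dots,\mathbf x_M$ as in Section III-A, and put
$$\mathcal G=\{\mathbf h:F_n(\mathbf h)\ge A_n\},\qquad\mathcal G_0=\{\mathbf h\in\mathcal G:\|\mathbf h\|\le3n\}.$$
By (2) and (5), for large $n$ the set $\mathcal G$ contains every $\mathbf h$ with $\|\mathbf h\|\ge n$.

### A. One Decoder for All of $\mathcal G_0$

Let $\mathcal N\subset\mathcal G_0$ be an $n^{-2}$-net of $\mathcal G_0$ of size $J\le n^c$. For an output $\mathbf z$, let $\mathcal L(\mathbf z)$ be the list of the at most $J$ messages returned by the minimum distance decoders for the matrices in $\mathcal N$.

Mark each message independently with probability $\rho=1/(2nJ^2)$. Let
$$Y_m=\sum_{\mathbf h\in\mathcal N}\mu\big\{\boldsymbol\xi:\mathcal L(\mathbf h\mathbf x_m+\boldsymbol\xi)\text{ contains a marked message other than }m\big\}.$$
Then $Y_m$ is independent of the mark of $m$, and $\mathbb EY_m\le\rho J^2=1/(2n)$. By Markov's inequality, some marking has a set $\mathcal M$ of at least $\rho M/2$ marked messages with $Y_m\le1/n$. In particular $\ln|\mathcal M|\ge A_n-c\ln n$.

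Use only the messages in $\mathcal M$, and decode to the element of $\mathcal M\cap\mathcal L(\mathbf z)$ if there is exactly one. The maximum error is at most $\theta-n^{-1/2}+1/n$ on $\mathcal N$. By (6), it is at most $\theta-n^{-1/2}+2/n$ on $\mathcal G_0$.

### B. Unbounded States

For $m\in\mathcal M$, transmit $\mathbf Q^{1/2}(\mathbf I_{N_T},\mathbf 0,\mathbf x_m)$, where $\mathbf 0$ is a single column. This word has length $n'$ and energy at most $(n+1)P$. With $\mathbf h=\mathbf g\mathbf Q^{1/2}$, the receiver observes $\hat{\mathbf h}=\mathbf h+\boldsymbol\xi'$, a column of pure noise, and $\mathbf z=\mathbf h\mathbf x_m+\boldsymbol\xi$.

The noise column has an atomless law, so a fixed measurable function turns it into a matrix $\boldsymbol\xi''$ with law $\mu$. The receiver computes $\alpha=\min\{1,2n/\|\hat{\mathbf h}\|\}$ and applies the decoder of Section V-A to
$$\alpha\mathbf z+\sqrt{1-\alpha^2}\,\boldsymbol\xi''.$$
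Given $\hat{\mathbf h}$, this matrix is distributed as $\alpha\mathbf h\mathbf x_m+\boldsymbol\xi$.

Let $\mathbf h\in\mathcal G$. For large $n$, we have $\|\boldsymbol\xi'\|\le n$ with probability at least $1-1/n$. On this event, either $\alpha=1$ and $\|\mathbf h\|\le3n$, or $n\le\|\alpha\mathbf h\|\le3n$. In both cases $\alpha\mathbf h\in\mathcal G_0$. The maximum error is thus at most $\theta-n^{-1/2}+3/n\le\theta$. Since $\mathbb P[\mathbf G\mathbf Q^{1/2}\in\mathcal G]\ge1-\eta$, the theorem follows. ∎

## VI. Proof of Theorem 4

Throughout this section, $d=N_T^2$.

### A. The Strong Converse for $\theta<1/d$

The lower bound follows from $M^*_{\rm av}\ge M^*$. For the upper bound we use Helly's theorem, as in the usual proof of the centerpoint theorem.

Fix $\theta'\in(d\theta,1)$. Consider a code of size $M\ge e^{nu}$ whose average error is at most $\theta$ on a set $\mathcal A$ of states with $\mathbb P[\mathbf G\in\mathcal A]\ge1-\eta$.

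Take any $\mathbf g_1,\dots,\mathbf g_d\in\mathcal A$. The sum of the $d$ error probabilities of a message has average at most $d\theta$. So at least $(1-d\theta/\theta')M$ messages have error at most $\theta'$ in all $d$ states. Let $\Gamma'$ be this subcode. Theorem 5(b), with $\theta'$ and $R_0=u/2$, gives for large $n$
$$nf(\mathbf g_i,\mathbf Q_{\Gamma'})\ge\ln M-c\sqrt n,\qquad i=1,\dots,d,$$
where $c$ depends neither on the code nor on the $\mathbf g_i$. These inequalities persist if we add a non-negative multiple of $\mathbf I$ to $\mathbf Q_{\Gamma'}$ to make its trace $P$.

Thus any $d$ of the sets
$$\mathcal K_{\mathbf g}=\{\mathbf Q\in\mathcal Q_P:\operatorname{tr}\mathbf Q=P,\ nf(\mathbf g,\mathbf Q)\ge\ln M-c\sqrt n\},\qquad\mathbf g\in\mathcal A,$$
have a common point. They are compact, and convex because $f$ is concave in $\mathbf Q$. They lie in a real affine space of dimension $d-1$. By Helly's theorem, one $\mathbf Q$ belongs to all of them. Hence $\ln M-c\sqrt n\le nq_\eta[f(\mathbf G,\mathbf Q)]\le nu$, which proves (a).

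### B. Failure of the Strong Converse for $\theta>1/d$

Choose a basis of the Hermitian $N_T\times N_T$ matrices consisting of rank-one positive semi-definite matrices. Their sum is positive definite. Conjugating by its inverse square root and normalizing, we obtain unit row vectors $\mathbf g_1,\dots,\mathbf g_d$ and weights $w_j>0$ such that the $\mathbf g_j^H\mathbf g_j$ form a basis and
$$\sum_jw_j\mathbf g_j^H\mathbf g_j=\mathbf I/N_T,\qquad\sum_jw_j=1 .$$
Let $\mathbf G$ equal $\mathbf g_j$, padded with zero rows, with probability $(1-\eta)/d$ for each $j$. Let $\mathbf G=0$ otherwise. For $\mathbf Q\in\mathcal Q_P$ we have $\min_j\mathbf g_j\mathbf Q\mathbf g_j^H\le P/N_T$, with equality at $\mathbf Q=(P/N_T)\mathbf I$. So $u=\ln(1+P/N_T)$.

For each $i$, the matrices $\mathbf I$ and $\mathbf g_j^H\mathbf g_j$, $j\ne i$, also form a basis. Hence there is a unique Hermitian $\mathbf Q_i$ with
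$$\operatorname{tr}\mathbf Q_i=P,\qquad\mathbf g_j\mathbf Q_i\mathbf g_j^H=P/N_T+\epsilon\quad(j\ne i).$$
At $\epsilon=0$ it equals $(P/N_T)\mathbf I$. We can therefore fix $\epsilon>0$ such that all $\mathbf Q_i$ are positive definite.

Fix $R$ with $u<R<\ln(1+P/N_T+\epsilon)$, and put $\theta_1=(\theta-1/d)/2$. Take words $\mathbf x_m$ from Theorem 5(a) with error level $\theta_1$ and $\gamma=nR$. The same theorem, used with covariance $(P/N_T)\mathbf I$, provides a prefix of fixed length that conveys an index $i\in\{1,\dots,d\}$ with error at most $\theta_1$ in all states $\mathbf g_j$.

Encode the message $(i,m)$ by the prefix for $i$ followed by $\mathbf Q_i^{1/2}\mathbf x_m$, and decode $i$ first. For large $n$, in state $\mathbf g_j$ every message with $i\ne j$ has error at most $2\theta_1$. The average error in that state is at most $1/d+2\theta_1=\theta$. The rate is asymptotically at least $R>u$, which proves (b). ∎

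## VII. Proof of Theorem 5

The direct proof starts from the random coding union bound [6] and gains a factor $n^{-1/2}$ in the pairwise error probability, as Tan and Tomamichel [7] do for a fixed channel. Codewords with a prescribed empirical covariance also appear in [10]. The converse is a form of the meta-converse [6]. The idea of using several output distributions at distance of order $n^{-1/2}$ comes from [14].

### A. Auxiliary Lemmas

For a positive definite $N_R\times N_R$ matrix $\mathbf B$, let $\mu_{\mathbf B}$ be the law of $n$ i.i.d. $\mathcal N_{\mathbb C}(0,\mathbf B^{-1})$ columns. The log-likelihood ratio of the law of $\mathbf y+\boldsymbol\xi$ with respect to $\mu_{\mathbf B}$ is
$$\imath_{\mathbf B}(\mathbf y,\mathbf z)=-n\ln\det\mathbf B-\|\mathbf z-\mathbf y\|^2+\operatorname{tr}(\mathbf z^H\mathbf B\mathbf z).$$
For positive semi-definite $\mathbf S$, define
$$D(\mathbf B,\mathbf S)=-\ln\det\mathbf B+\operatorname{tr}\big(\mathbf B(\mathbf I+\mathbf S)\big)-N_R,\qquad\Omega(\mathbf B,\mathbf S)=\|\mathbf I-\mathbf B\|^2+2\operatorname{tr}(\mathbf B^2\mathbf S).$$
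Both are affine in $\mathbf S$. For $\mathbf S=\mathbf h\mathbf h^H$ and $\mathbf B=(\mathbf I+\mathbf S)^{-1}$, they equal $f(\mathbf h)$ and $V(\mathbf h)$.

**Lemma 3.** *Let $\mathbf S=\mathbf y\mathbf y^H/n$, and write $D=D(\mathbf B,\mathbf S)$ and $\Omega=\Omega(\mathbf B,\mathbf S)$. If $\Omega=0$, then $\imath_{\mathbf B}(\mathbf y,\mathbf y+\boldsymbol\xi)=nD$ almost surely. Otherwise, for all real $x$,*
$$\Big|\mathbb P\big[\imath_{\mathbf B}(\mathbf y,\mathbf y+\boldsymbol\xi)\le nD+x\sqrt{n\Omega}\big]-\Phi(x)\Big|\le\frac4{\sqrt n}.$$

*Proof.* By unitary invariance of the noise, we may assume $\mathbf B=\operatorname{diag}(\beta_j)$. We may then rotate each row separately, so that all entries in row $j$ of $\mathbf y$ equal $\sqrt{S_{jj}}$. The log-likelihood ratio becomes a sum of $n$ independent copies of
$$\sum_j\Big(-\ln\beta_j+\beta_jS_{jj}+(\beta_j-1)|\xi_j|^2+2\beta_j\sqrt{S_{jj}}\operatorname{Re}\xi_j\Big).$$
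This variable has mean $D$ and variance $\Omega$. By Gaussian hypercontractivity [15, Ch. 5], a polynomial $Z$ of degree at most two in Gaussian variables satisfies $\mathbb E|Z|^3\le8(\mathbb EZ^2)^{3/2}$. Apply this to the centered summand, and use the Berry–Esseen theorem, whose constant for i.i.d. sums is below $1/2$ [16]. ∎

**Lemma 4.** *Let $k=n-N_T-N_R\ge n/2$, and let $\mathbf X$ be uniform on $\mathcal S_n$. Given $\mathbf h$ and $\mathbf z$, put $\mathbf B=(\mathbf I+\mathbf h\mathbf h^H)^{-1}$ and $a=\operatorname{tr}(\mathbf z^H(\mathbf I-\mathbf B)\mathbf z)$. Then, for every $\ell>0$,*
$$\mathbb P\big[2\operatorname{Re}\langle\mathbf z,\mathbf h\mathbf X\rangle\ge\ell\big]\le c\,\frac{\|\mathbf z\|}{\ell}\exp\Big(-\frac kn\big(nf(\mathbf h)-n\|\mathbf h\|^2+\ell-a\big)\Big),$$
*where $c$ depends only on $N_T$ and $N_R$.*

*Proof.* If $a=0$, then $\mathbf h^H\mathbf z=0$ and the probability vanishes. Let $a>0$. The law of $\mathbf X$ is invariant under right multiplication by unitary matrices. So we may assume $\mathbf z=(\mathbf z_0,0)$, where $\mathbf z_0$ has $N_R$ columns.

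The first $N_R$ columns of $\mathbf X$ are $\sqrt n$ times an $N_T\times N_R$ corner of a Haar unitary matrix. By [17], their density is
$$p_n(\mathbf w)=\kappa_n\det(\mathbf I-\mathbf w\mathbf w^H/n)^k$$
where $\mathbf I-\mathbf w\mathbf w^H/n$ is positive definite, and zero elsewhere. On the unit ball, $p_n\ge\kappa_n(1-1/n)^n\ge\kappa_n/4$. Hence $\kappa_n\le c$.

Let $\mathbf C=\mathbf I+\mathbf h^H\mathbf h$. For positive definite $\mathbf A$ we have $\ln\det(\mathbf C\mathbf A)\le\operatorname{tr}(\mathbf C\mathbf A)-N_T$. Taking $\mathbf A=\mathbf I-\mathbf w\mathbf w^H/n$ gives
$$p_n(\mathbf w)\le c\,e^{-k(f(\mathbf h)-\|\mathbf h\|^2)}\exp\Big(-\frac kn\operatorname{tr}(\mathbf w^H\mathbf C\mathbf w)\Big).$$
Since $\det\mathbf C\ge1$, the last factor is at most $(2\pi)^{N_TN_R}$ times the density of i.i.d. $\mathcal N_{\mathbb C}(0,\frac nk\mathbf C^{-1})$ columns.

We have $\mathbf h\mathbf C^{-1}\mathbf h^H=\mathbf I-\mathbf B$. So under this Gaussian law, $2\operatorname{Re}\langle\mathbf z_0,\mathbf h\mathbf w\rangle$ is centered normal with variance $v=2na/k\le4\|\mathbf z\|^2$. Its tail at $\ell$ is at most $(\sqrt v/\ell)e^{-\ell^2/(2v)}$. The lemma follows from
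$$\frac{\ell^2}{2v}=\frac kn\cdot\frac{\ell^2}{4a}\ge\frac kn(\ell-a).\qquad∎$$

### B. Direct Proof of Theorem 5

For $\mathbf d\in\mathbb C^{N_R\times n}$, define
$$\mathcal E(\mathbf d)=\{\boldsymbol\xi:2\operatorname{Re}\langle\boldsymbol\xi,\mathbf d\rangle\ge\|\mathbf d\|^2\},\qquad\mathcal E^+(\mathbf d)=\{\boldsymbol\xi:2\operatorname{Re}\langle\boldsymbol\xi,\mathbf d\rangle\ge\|\mathbf d\|^2-1\}.$$
Put $\mathbf d_{mj}(\mathbf h)=\mathbf h(\mathbf x_j-\mathbf x_m)$. Counting ties as errors, minimum distance decoding of message $m$ fails exactly when $\boldsymbol\xi\in\bigcup_{j\ne m}\mathcal E(\mathbf d_{mj}(\mathbf h))$.

*1) Reduction to a bounded set.* Let $\mathcal H=\{\mathbf h:F_n(\mathbf h)=\gamma\}$. If $F_n(\mathbf h)\ge\gamma$, then by continuity $\alpha\mathbf h\in\mathcal H$ for some $\alpha\in(0,1]$. Since $\mathcal E(\mathbf d)\subseteq\mathcal E(\alpha\mathbf d)$, it suffices to treat $\mathbf h\in\mathcal H$.

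On $\mathcal H$ we have $|nf-\gamma|\le|\zeta|\sqrt{nN}$, so $R_0/2\le f\le2R_1$ for large $n$. With $\delta=(1-e^{-R_0/2})/2$, the bounds (2) give
$$2\delta\le b(\mathbf h)\le\|\mathbf h\|^2\le e^{2R_1},\qquad2\delta\le V(\mathbf h)\le N. \tag{7}$$

Draw $M_0=\lceil\sqrt n\,e^{\gamma-\Lambda}\rceil$ words independently and uniformly from $\mathcal S_n$. The constant $\Lambda$ is chosen in Step 2. In Steps 2–4 we fix $\mathbf h\in\mathcal H$ and an index $m$, and condition on $\mathbf x_m$. All bounds are uniform in these choices.

*2) The expected error.* Let $\mathbf z=\mathbf h\mathbf x_m+\boldsymbol\xi$, $\mathbf B=(\mathbf I+\mathbf h\mathbf h^H)^{-1}$ and $\imath=\imath_{\mathbf B}(\mathbf h\mathbf x_m,\mathbf z)$. All words satisfy $\|\mathbf h\mathbf x_j\|^2=n\|\mathbf h\|^2$. Hence $\boldsymbol\xi\in\mathcal E^+(\mathbf d_{mj})$ if and only if
$$2\operatorname{Re}\langle\mathbf z,\mathbf h\mathbf x_j\rangle\ge\ell,\qquad\text{where }\ell=2\operatorname{Re}\langle\mathbf z,\mathbf h\mathbf x_m\rangle-1 .$$
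With $a$ as in Lemma 4, expanding $\|\mathbf z-\mathbf h\mathbf x_m\|^2$ shows that $nf-n\|\mathbf h\|^2+\ell-a=\imath-1$.

By (7) and Chebyshev's inequality, we have $\ell\ge n\|\mathbf h\|^2$ and $\|\boldsymbol\xi\|^2\le2nN_R$ outside a set of $\mu$-measure at most $c/n$. For such $\boldsymbol\xi$, Lemma 4 bounds the probability over $\mathbf x_j$ of the displayed event by $cn^{-1/2}e^{-k\imath/n}$.

For large $n$ we have $M_0\le2\sqrt n\,e^{\gamma-\Lambda}$. Also $\gamma-\frac kn\gamma\le(N_T+N_R)R_1$. The union bound now gives
$$\mathbb E\,\mu\Big(\bigcup_{j\ne m}\mathcal E^+(\mathbf d_{mj})\Big)\le\frac cn+\mathbb E\min\Big\{1,e^{c_1-\Lambda-\frac kn(\imath-\gamma)}\Big\}=\frac cn+\mathbb P\Big[\imath\le\gamma+\frac nk(T+c_1-\Lambda)\Big],$$
where $T$ is an independent exponential variable of mean one.

Let $\Lambda\ge c_1$, so that $\frac nk(T+c_1-\Lambda)\le2T-(\Lambda-c_1)$. Recall that $\gamma=nf+\zeta\sqrt{nV}$. By Lemma 3, (7) and the Lipschitz continuity of $\Phi$, the right-hand side is at most
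$$\Phi\Big(\zeta-\frac{\Lambda-c_1}{\sqrt{nN}}\Big)+\frac{c_2}{\sqrt n}.$$
The constants $c_1$ and $c_2$ do not depend on $\Lambda$. Fix $\Lambda$ by $\Phi'(\zeta)(\Lambda-c_1)=(c_2+3)\sqrt N$. Then, for large $n$,
$$\mathbb E\,\mu\Big(\bigcup_{j\ne m}\mathcal E^+(\mathbf d_{mj})\Big)\le\theta-\frac2{\sqrt n}. \tag{8}$$

*3) Close neighbors are unlikely.* The event $\|\mathbf d_{mj}\|^2\le\delta n$ is the same as
$$2\operatorname{Re}\langle\mathbf h\mathbf x_m,\mathbf h\mathbf x_j\rangle\ge n(2\|\mathbf h\|^2-\delta).$$
Apply Lemma 4 with $\mathbf z=\mathbf h\mathbf x_m$, for which $a=n(\|\mathbf h\|^2-b)$. By (7), the event has probability at most $ce^{-k(f+b-\delta)}\le ce^{-k(f+\delta)}$. Since $\ln M_0\le kf+c\sqrt n$, we get for large $n$
$$\mathbb P\big[\|\mathbf d_{mj}\|^2\le\delta n\text{ for some }j\ne m\big]\le e^{-\delta n/4}. \tag{9}$$

*4) Concentration.* For $j\ne m$, let $\mathcal A_j=\mathcal E^+(\mathbf d_{mj})$ if $\|\mathbf d_{mj}\|^2>\delta n$, and let $\mathcal A_j=\varnothing$ otherwise. The variable $2\operatorname{Re}\langle\boldsymbol\xi,\mathbf d\rangle$ is centered normal with variance $2\|\mathbf d\|^2$. So $\mu(\mathcal A_j)\le e^{-\delta n/16}$ once $\delta n\ge2$.

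Let $Y=\mu(\bigcup_j\mathcal A_j)$, and let $Y_j$ be the same quantity with $\mathcal A_j$ omitted. Then $Y-Y_j$ is the measure of the set of points covered by $\mathcal A_j$ alone. These sets are disjoint, so
$$0\le Y-Y_j\le e^{-\delta n/16},\qquad\sum_j(Y-Y_j)\le1 .$$
The words $\mathbf x_j$ are independent, and $Y_j$ does not depend on $\mathbf x_j$. The Efron–Stein inequality [18, Ch. 3] therefore gives
$$\operatorname{Var}Y\le\sum_j\mathbb E(Y-Y_j)^2\le e^{-\delta n/16}.$$
Combining Chebyshev's inequality with (8) and (9), we find that
$$\mu\Big(\bigcup_{j\ne m}\mathcal E^+(\mathbf d_{mj}(\mathbf h))\Big)\le\theta-\frac2{\sqrt n}+\frac1n \tag{10}$$
fails with probability at most $e^{-\delta n/4}+n^2e^{-\delta n/16}$.

*5) All states at once.* By (7), $\mathcal H$ has an $n^{-2}$-net $\mathcal N\subset\mathcal H$ of size at most $n^c$. Call $m$ good if (10) holds for all $\mathbf h\in\mathcal N$. For large $n$, each index is good with probability at least $1/2$. So some realization has at least $M_0/2$ good indices. Keep only these; deleting words preserves (10). Their number $M$ satisfies $\ln M\ge\gamma+\frac12\ln n-\Lambda-\ln2$.

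Let $\mathbf h\in\mathcal H$, and choose $\mathbf h'\in\mathcal N$ with $\|\mathbf h-\mathbf h'\|\le n^{-2}$. The matrices $\mathbf d_{mj}(\mathbf h)$ and $\mathbf d_{mj}(\mathbf h')$ have norm at most $c\sqrt n$ and differ by at most $2n^{-3/2}$. If $\|\boldsymbol\xi\|^2\le2nN_R$, the corresponding values of $2\operatorname{Re}\langle\boldsymbol\xi,\mathbf d\rangle-\|\mathbf d\|^2$ differ by at most $c/n\le1$. For such $\boldsymbol\xi$,
$$\boldsymbol\xi\in\mathcal E(\mathbf d_{mj}(\mathbf h))\ \Longrightarrow\ \boldsymbol\xi\in\mathcal E^+(\mathbf d_{mj}(\mathbf h')).$$
By (10), every retained message has error at most $\theta-2/\sqrt n+c/n\le\theta-1/\sqrt n$ under $\mathbf h$. This proves (a).

### C. Converse Proof of Theorem 5

Fix $\Gamma$ and $\mathbf g$, and write $\mathcal D_m=\mathcal D_m^{(\mathbf g)}$. Put
$$\mathbf S_m=\frac1n\mathbf g\mathbf t_m\mathbf t_m^H\mathbf g^H,\qquad\bar{\mathbf S}=\frac1M\sum_m\mathbf S_m=\mathbf g\mathbf Q_\Gamma\mathbf g^H,\qquad\mathbf B=(\mathbf I+\bar{\mathbf S})^{-1}.$$
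Write $f=f(\mathbf g,\mathbf Q_\Gamma)$ and $V=V(\mathbf g,\mathbf Q_\Gamma)$. Since $D$ and $\Omega$ are affine in $\mathbf S$,
$$\frac1M\sum_mD(\mathbf B,\mathbf S_m)=f,\qquad\frac1M\sum_m\Omega(\mathbf B,\mathbf S_m)=V. \tag{11}$$
Let $\zeta_n=\Phi^{-1}(\theta+5/\sqrt n)$. For large $n$ we have $|\zeta_n-\zeta|\le c/\sqrt n$.

*1) A bound with two output distributions.* Assign to each message a positive definite matrix $\mathbf B_m$, using at most two distinct matrices. Put
$$\gamma_m=nD(\mathbf B_m,\mathbf S_m)+\zeta_n\sqrt{n\Omega(\mathbf B_m,\mathbf S_m)} .$$
Suppose that $m$ is sent. By Lemma 3, $\imath_{\mathbf B_m}(\mathbf g\mathbf t_m,\mathbf z)\le\gamma_m$ with probability at least $\theta+n^{-1/2}$. Also $\mathbf z\in\mathcal D_m$ with probability at least $1-\theta$. Both events occur together with probability at least $n^{-1/2}$, so
$$\mu_{\mathbf B_m}(\mathcal D_m)\ge n^{-1/2}e^{-\gamma_m}.$$
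The regions are disjoint, so the left-hand sides sum to at most $2$. Jensen's inequality yields
$$\ln M\le\frac1M\sum_m\gamma_m+\frac12\ln n+\ln2. \tag{12}$$

First take $\mathbf B_m=\mathbf B$ for all $m$. By (11), (12) and the concavity of the square root,
$$nR_0\le nf+|\zeta_n|\sqrt{nN}+\tfrac12\ln n+\ln2 .$$
For large $n$ this gives $f\ge R_0/2$. By (2),
$$V\ge1-e^{-R_0}. \tag{13}$$

*2) Choice of the two distributions.* The variances $\Omega(\mathbf B,\mathbf S_m)$ vary with $m$. We offset this variation by lowering the means. Define
$$\Delta_m=\operatorname{tr}\big(\mathbf B^2(\mathbf S_m-\bar{\mathbf S})\big),\qquad\epsilon=\frac{2|\zeta_n|}{\sqrt{nV}},\qquad\mathbf B_\pm=\mathbf B\pm\epsilon\mathbf B^2 .$$
By (13), $\epsilon\le1/2$ for large $n$. The eigenvalues of $\mathbf B$ lie in $(0,1]$, so $\mathbf B_\pm$ are positive definite. Let $\mathbf B_m=\mathbf B_-$ if $\Delta_m\ge0$, and $\mathbf B_m=\mathbf B_+$ otherwise.

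Since $\operatorname{tr}(\mathbf B^2(\mathbf I+\mathbf S_m))=\operatorname{tr}\mathbf B+\Delta_m$, we have
$$D(\mathbf B_\pm,\mathbf S_m)-D(\mathbf B,\mathbf S_m)=\pm\epsilon\Delta_m\pm\epsilon\operatorname{tr}\mathbf B-\ln\det(\mathbf I\pm\epsilon\mathbf B).$$
Using $x-\ln(1+x)\le x^2$ for $|x|\le1/2$, we obtain
$$D(\mathbf B_m,\mathbf S_m)\le D(\mathbf B,\mathbf S_m)-\epsilon|\Delta_m|+N_R\epsilon^2. \tag{14}$$

Next, $\sqrt{\Omega(\mathbf B,\mathbf S)}$ is the norm of the block matrix $(\mathbf I-\mathbf B,\sqrt2\,\mathbf B\mathbf S^{1/2})$. By the triangle inequality, replacing $\mathbf B$ with $\mathbf B_m$ changes $\sqrt{\Omega(\mathbf B,\mathbf S_m)}$ by at most $\epsilon\rho_m$, where $\rho_m^2=\operatorname{tr}(\mathbf B^4(\mathbf I+2\mathbf S_m))$. Moreover $\Omega(\mathbf B,\mathbf S_m)=V+2\Delta_m$. Hence
$$\Big|\sqrt{\Omega(\mathbf B_m,\mathbf S_m)}-\sqrt V\Big|\le\epsilon\rho_m+\frac{2|\Delta_m|}{\sqrt V}. \tag{15}$$

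*3) Conclusion.* Insert (14) and (15) into the definition of $\gamma_m$. The two terms containing $|\Delta_m|$ cancel by the choice of $\epsilon$. This leaves
$$\gamma_m\le nD(\mathbf B,\mathbf S_m)+\zeta_n\sqrt{nV}+\frac{4N_R\zeta_n^2}{V}+\frac{2\zeta_n^2}{\sqrt V}\,\rho_m .$$
The average of $\rho_m^2$ is $\operatorname{tr}(\mathbf B^4(\mathbf I+2\bar{\mathbf S}))\le N_R$, because $1+2\lambda\le(1+\lambda)^4$ for $\lambda\ge0$. By (11) and (12),
$$\ln M\le nf+\zeta_n\sqrt{nV}+\frac12\ln n+\ln2+\frac{4N_R\zeta_n^2}V+2\zeta_n^2\sqrt{\frac{N_R}V}.$$
The last three terms are bounded by (13). Finally, $|\zeta_n-\zeta|\sqrt{nV}\le c$. This proves (b) and completes the proof of Theorem 5. ∎

## VIII. Conclusion and Discussion

For MIMO slow fading channels with CSIR, fixed outage probability and fixed maximum error probability, we have determined the optimal code size up to a constant factor, for every state distribution. The constant depends on the distribution only through the outage capacity. The converse uses the power constraint only through $\operatorname{tr}\mathbf Q_\Gamma\le P$, so Theorem 1 also holds when the power is averaged over the codebook.

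Three questions are not settled here. Without CSIR, we have not determined the coefficient of $\ln n$. For the average error criterion with $N_T\ge2$, the boundary case $\theta=1/N_T^2$ is open. Finally, $A_n$, like $u(\eta)$, involves a maximization over the input covariance. For i.i.d. Rayleigh fading, the maximizer in $u(\eta)$ is the subject of a conjecture of Telatar [4], which we do not address.
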